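# Many Insertions in Levenshtein's Reconstruction Problem: Quasi-Polynomial Bounds for the Multiset Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiset model of Levenshtein's sequence reconstruction problem, a $q$-ary word of length $n$ is sent through channels that apply pairwise different patterns of $t$ insertions. There are $M_q(n,t)$ patterns, and $N_q^m(n,t)+1$ of them are needed to determine every word. Junnila, Laihonen, Lehtilä and Padavu Devaraj found this number for $t=1$ and for $n=1$. We study it when the insertions far outnumber the symbols of the word. Almost all patterns are then needed, and the question is the size of the gap $\Delta=1-N_q^m(n,t)/M_q(n,t)$.

Write $\Delta=t^{-E}$ and $\lambda=2+\log n/\log\log t$. For fixed $q$ and $\varepsilon>0$, for $n\ge3$ and for all large $t\ge n^{1+\varepsilon}$, we prove that $c\lambda\le E\le\lambda^{C}$ with positive constants $c$ and $C$. The upper bound improves to $O(\lambda^{\log_23})$ when $\log t$ exceeds a fixed power of $\log n$. Hence, for $t\ge n^{1+\varepsilon}$, the gap is at least a fixed power of $1/t$ exactly when $\log t\ge n^{\Omega(1)}$.

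For fixed $n$ and $q$, we also determine the limit of $\sqrt t\,\Delta$ as $t\to\infty$ and show that it is $\sqrt q\exp(-\Theta(n^{1/3}))$. If $n$ is large and $t$ is large in terms of $n$ and $q$, then the extremal word pairs differ in $\Omega(n^{1/3}/\log n)$ positions. Those tabulated earlier differ in at most two.

## I. Introduction

In *Levenshtein's sequence reconstruction problem* [1], a word must be recovered from several erroneous copies. This is the situation met when reading DNA-based memories. The traditional model assumes that the copies are distinct, and for insertion errors Levenshtein [2] found the required number of copies for all parameters. Junnila, Laihonen and Lehtilä [3] proposed to assume only that the *error patterns* are distinct, so that the multiplicity of an output word also carries information. Their models were studied for insertions in [4].

We use the notation of [4]. Logarithms are natural unless a base is shown, and $\mathrm i$ is the imaginary unit. The letters $c,C,C_0,C_1,\dots$ denote positive constants, which are absolute unless stated otherwise. The values of $c$ and $C$ may change between occurrences.

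An *insertion vector* of weight $t$ is a list $(\mathbf w_0,\dots,\mathbf w_n)$ of $q$-ary words of total length $t$. It turns $\mathbf x=x_1\cdots x_n\in\mathbb Z_q^n$ into $\mathbf w_0x_1\mathbf w_1\cdots x_n\mathbf w_n$. There are
$$M_q(n,t)=q^t\binom{n+t}{t}$$
such vectors, and their outputs form the multiset $M_t(\mathbf x)$.

In the *multiset model*, the channels apply different insertion vectors of weight $t$, and the decoder receives the multiset of outputs. The least number of channels that always determines $\mathbf x$ is $N_q^m(n,t)+1$, where
$$N_q^m(n,t)=\max_{\mathbf x\ne\mathbf x'}|M_t(\mathbf x)\cap M_t(\mathbf x')|.$$
The intersection takes the smaller multiplicity of each word. A pair attaining the maximum is called *extremal*. In the *non-multiset model* the decoder does not see the multiplicities, and the corresponding number is denoted by $N_q^{nm}(n,t)$.

**Theorem 1** ([4]). *We have $N_q^m(n,1)=N_q^{nm}(n,1)=\lceil (n+2)/2\rceil$.*

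The paper [4] also settles the case $n=1$. For general parameters it gives a recursive upper bound on $N_q^m(n,t)$ and a lower bound that never exceeds $M_q(n,t)/q$. Its authors ask for better general bounds. They also observe that the extremal pairs in their computer table seem to follow a predictable pattern as $t$ grows.

Unlike the number of deletions or substitutions, the number of insertions is not limited by $n$. We consider both questions when $t$ is much larger than $n$. Define the *gaps*
$$\Delta_{\mathbf x,\mathbf x'}(t)=1-\frac{|M_t(\mathbf x)\cap M_t(\mathbf x')|}{M_q(n,t)},\qquad \Delta_q(n,t)=1-\frac{N_q^m(n,t)}{M_q(n,t)}.$$
Thus $\Delta_q(n,t)$ is the smallest fraction of insertion vectors whose absence can leave the transmitted word ambiguous. For $t\ge16$, put
$$\lambda=2+\frac{\log n}{\log\log t}.$$

**Theorem 2.**

*(a) For all $q\ge2$, $n\ge3$ and $t\ge\max(n,16)$,*
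$$\Delta_q(n,t)\ge t^{-C\lambda^{\log_23}}\,e^{-(\log n)^C}.$$

*(b) For every $q\ge2$ and $\varepsilon>0$ there are $c>0$ and $t_0$ such that, whenever $t\ge\max(n^{1+\varepsilon},t_0)$,*
$$\Delta_q(n,t)\le t^{-c\lambda}.$$

Write $\Delta_q(n,t)=t^{-E}$. Since $(\log n)^C\le\lambda^C(\log\log t)^C=O(\lambda^C\log t)$, the two parts give, in their common range,
$$c\lambda\le E\le\lambda^{O(1)},\qquad\text{and}\qquad E=O(\lambda^{\log_23})\ \text{ if }\ \log t\ge(\log n)^C.\tag{1}$$
In particular, $E$ stays bounded as $n\to\infty$ if and only if $\log t\ge n^{\Omega(1)}$.

For fixed $n$ we find the leading term of the gap. Let
$$B_i(u)=n\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i},\qquad \|\mathbf e\|^2=\int_0^1\Big(\sum_{i=1}^ne_iB_i(u)\Big)^2du,$$
and let $\gamma_n$ be the minimum of $\|\mathbf e\|$ over all nonzero $\mathbf e\in\{-1,0,1\}^n$.

**Theorem 3.** *For fixed $n\ge1$ and $q\ge2$, as $t\to\infty$,*
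$$N_q^m(n,t)=M_q(n,t)\Big(1-(\gamma_n+o(1))\sqrt{q/(\pi t)}\Big).$$
*Moreover, $\gamma_n=\exp(-\Theta(n^{1/3}))$ as $n\to\infty$. If $n$ is sufficiently large and $t\ge t_0(n,q)$, then the words of every extremal pair differ in at least $cn^{1/3}/\log n$ positions.*

All pairs in the table of [4] differ in at most two positions, so the pattern seen there does not persist.

The model is combinatorial, but the gap is a total variation distance, and the closest earlier methods come from *trace reconstruction*. At a constant deletion rate, $\exp(O(n^{1/3}))$ traces suffice [5], [6], and Chase [7] reduced this to $\exp(\tilde O(n^{1/5}))$. If each symbol is retained with probability $p$, then $\exp(p^{-7/3}(\log n)^{O(1)})$ traces suffice by a theorem of Burudgunte, Valiant and Wang [8]. This was improved to $\exp(p^{-1}(\log n)^{3+o(1)})$ in [9]. At a constant deletion rate, $n^{\Omega(\log\log n)}$ traces are necessary [10].

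The bounds of [8], [9] are exponential in the noise parameter $1/p$. In Theorem 2(a) the dependence on $t$ is only a power, with an exponent polylogarithmic in $n$. Part (b) shows that this exponent must grow with $\lambda$.

Several ideas below come from these papers.

- Lemma 7 is a multivariate form of the generating function identity of [5], [6]. The exponent $1/3$ in Theorem 3 has the same origin as theirs.
- Section III follows the strategy of [8]: square the scale around the first difference of the words, using triple products and linearity testing [11]. We index a statistic by its last position, as in [9].
- The words of Section IV repeatedly place a signed pattern between long periodic runs, as do those of [10].

We add a two-sided comparison showing that each position read by a statistic costs a power of $t$ (Propositions 8 and 9). We then bound, from both sides, the number of positions that must be read. The induction step (Theorem 12) removes the common prefix of the words by analytic continuation, in place of the smooth windows of [8], [9].

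Section II contains the comparison. Sections III and IV prove the two parts of Theorem 2, and Section V proves Theorem 3. Section VI discusses what remains open. The proof of Theorem 12 is in the Appendix.

## II. Basics

### A. Random Insertion Vectors

Apply a uniformly random insertion vector of weight $t$ to $\mathbf x$. Equivalently, write $\mathbf x$ on a uniformly random $n$-subset of $n+t$ positions and fill the other positions with independent uniform symbols. By definition, $\Delta_{\mathbf x,\mathbf x'}(t)$ is the total variation distance between the resulting output distributions of $\mathbf x$ and $\mathbf x'$.

We also use an auxiliary *$\rho$-channel*, where $0<\rho\le1/2$. Its words $\mathbf w_0,\dots,\mathbf w_n$ are independent, have uniform symbols, and have length $j\ge0$ with probability $\rho(1-\rho)^j$. Their total length $T$ satisfies
$$\Pr[T=t]=\binom{n+t}{n}\rho^{n+1}(1-\rho)^t,\qquad \mathbb E\,T\le\frac{n+1}{\rho}.$$
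Given $T$, the insertion vector is uniform, and the output reveals $T$. The total variation distance between the outputs of $\mathbf x$ and $\mathbf x'$ is therefore
$$d_\rho(\mathbf x,\mathbf x')=\mathbb E\,\Delta_{\mathbf x,\mathbf x'}(T).$$

**Lemma 4.** *The function $\Delta_{\mathbf x,\mathbf x'}(t)$ is non-increasing in $t$. Appending a common suffix to $\mathbf x$ and $\mathbf x'$ does not increase $d_\rho$. If $t\ge2(n+1)/\rho$, then*
$$\tfrac12\Delta_{\mathbf x,\mathbf x'}(t)\le d_\rho(\mathbf x,\mathbf x')\le2\,\mathbb E\big[\Delta_{\mathbf x,\mathbf x'}(T)\,1_{T\le t}\big].$$

*Proof.* Inserting a uniform symbol at a uniformly random place turns the output distribution for $t$ into that for $t+1$. Likewise, the part of the output of the $\rho$-channel that comes from a known suffix can be generated independently and appended. Neither operation increases total variation distance. Finally, $\Pr[T\le t]\ge1/2$ by Markov's inequality, and both inequalities follow from this and monotonicity. ∎

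**Remark 5.** Suppose that the channels choose insertion vectors of weight $t$ independently and uniformly, and put $\Delta=\Delta_q(n,t)$. The number of channels needed to recover every word with probability $2/3$ is at least $1/(3\Delta)$, by subadditivity of total variation distance. It is $O(\Delta^{-2}n\log q)$, by Hoeffding's inequality applied to one distinguishing event for each pair of words. Thus Theorem 2 bounds this number as well. For example, when $q$ and $a>1$ are fixed and $t=\lceil n^a\rceil$, it lies between $\exp(c\log^2n/\log\log n)$ and $\exp((\log n)^{O(1)})$ for large $n$, where $c=c(q,a)$.

### B. Subsequence Polynomials

For functions $\phi_1,\dots,\phi_k:\mathbb Z_q\to\mathbb C$ and $z=(z_0,\dots,z_k)$, define
$$S_{\mathbf x}(\phi;z)=\sum_{1\le i_1<\dots<i_k\le n}\ \prod_{r=1}^k\phi_r(x_{i_r})\prod_{r=0}^kz_r^{\,i_{r+1}-i_r-1},$$
where $n$ is the length of $\mathbf x$, $i_0=0$ and $i_{k+1}=n+1$. For $\ell\ge1$, let
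$$D_\ell=\{z\in\mathbb C:\ |z|^2+|1-z|^2/\ell\le1\}.$$
This is the disc with center $1/(\ell+1)$ and radius $\ell/(\ell+1)$. A nonzero $z$ lies in $D_1$ if and only if $\operatorname{Re}(1/z)\ge1$.

For words of equal length, put
$$\delta_k(\mathbf x,\mathbf x';D)=\max\big\{|S_{\mathbf x}(\phi;z)-S_{\mathbf x'}(\phi;z)|:\ |\phi_r|\le1,\ z\in D^{k+1}\big\}.$$
On every $D_\ell$ we have $\delta_k\le2n^k$, and $\delta_k=0$ if $k=0$ or $k>n$.

**Observation 6.** Let $p$ be a polynomial of degree at most $g$ with $|p|\le1$ on $D_\ell$. The radius of $D_\ell$ is at least $1/2$, so Bernstein's inequality gives $|p'|\le2g$ on $D_\ell$. By convexity, every divided difference $(p(z)-p(z'))/(z-z')$ with $z,z'\in D_\ell$ has modulus at most $2g$. (For $z=z'$ this expression means $p'(z)$.)

**Lemma 7.** *Let $\mathbf y$ be the output of the $\rho$-channel on $\mathbf x$, and let $\chi_1,\dots,\chi_k$ have mean zero on $\mathbb Z_q$. If $|w_r|\le1$ and $z_r=\rho w_r/(1-(1-\rho)w_r)$, then*
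$$\mathbb E\big[w_0\cdots w_k\,S_{\mathbf y}(\chi;w)\big]=z_0\cdots z_k\,S_{\mathbf x}(\chi;z).$$

*Proof.* A tuple of positions of $\mathbf y$ that contains an inserted symbol contributes zero in expectation. The other tuples are the images of tuples $i_1<\dots<i_k$ of $\mathbf x$. Let the end markers $0$ and $n+1$ have images $0$ and $|\mathbf y|+1$. The distance between the images of $i_r$ and $i_{r+1}$ is a sum of $i_{r+1}-i_r$ of the independent variables $1+|\mathbf w_i|$. Each of them has generating function $\rho w/(1-(1-\rho)w)$. ∎

The next two propositions compare the gap with the numbers $\delta_k$.

**Proposition 8.** *Let $t\ge n\ge2$ and $L\ge0$. If $\delta_k(\mathbf x,\mathbf x';D_1)\ge e^{-L}$, then $\Delta_{\mathbf x,\mathbf x'}(t)\ge e^{-2L}t^{-Ck}$.*

*Proof.* Necessarily $1\le k\le n$. Let $\eta$ be the maximum of
$$|z_0\cdots z_j\,(S_{\mathbf x}-S_{\mathbf x'})(\chi;z)|$$
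over $j\le k$, $z\in D_1^{j+1}$ and mean-zero functions with $|\chi_r|\le2$.

Split each $\phi_r$ into its mean and a mean-zero part. This splits $S_{\mathbf x}-S_{\mathbf x'}$ into $2^k$ terms. A term with $j$ mean-zero functions is, up to a factor of modulus at most one, obtained from a polynomial in the definition of $\eta$ by $k+1$ divided differences:

- Removing one of the $j+1$ factors $z_r$ is a divided difference with $z'=0$.
- Adding one of the $k-j$ constant functions replaces a power $z^g$ by $\sum_{u+v=g-1}z^uz'^v=(z^g-z'^g)/(z-z')$.

Observation 6 gives $e^{-L}\le2^k(2n+2)^{k+1}\eta\le(6n)^{k+1}\eta$.

Take $\rho=e^{-L/(n+1)}/(100t^3)$. Every $z\in D_1$ arises in Lemma 7 from some $|w|\le1$, because $1/w=1-\rho+\rho/z$. The expression inside that expectation has modulus at most $(2|\mathbf y|)^k$. Conditioning on $T$ and using monotonicity, we get
$$\eta\le2^{k+1}\Big(\Delta_{\mathbf x,\mathbf x'}(t)\,\mathbb E|\mathbf y|^k+(2t)^k\Pr[T<t]\Big).$$

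Since $\mathbb E(1+|\mathbf w_i|)^k\le k!/\rho^k$, Minkowski's inequality gives $\mathbb E|\mathbf y|^k\le(k(n+1)/\rho)^k$. Also, $\Pr[T<t]\le\binom{n+t}{n+1}\rho^{n+1}\le(2t\rho)^{n+1}$. Therefore
$$e^{-L}\le(12n)^{k+1}\Big(\frac{k(n+1)}{\rho}\Big)^k\Delta_{\mathbf x,\mathbf x'}(t)+(48t^3\rho)^{n+1}.$$
The last term is at most $e^{-L}/2$, and $\rho^{-k}\le e^L(100t^3)^k$. The claim follows. ∎

**Proposition 9.** *For $\mathbf x,\mathbf x'\in\mathbb Z_q^n$,*
$$d_\rho(\mathbf x,\mathbf x')^2\le5n\sum_{k\ge1}(q\rho)^k\,\delta_k(\mathbf x,\mathbf x';D_2)^2.$$

*Proof.* Let $\mu_m$ be the difference of the two output distributions, restricted to $\mathbb Z_q^m$. By the Cauchy–Schwarz inequality and Parseval's identity, $\|\mu_m\|_1^2$ is at most the sum of the squared moduli of the coefficients
$$\sum_{\mathbf y\in\mathbb Z_q^m}\mu_m(\mathbf y)\chi_1(y_{j_1})\cdots\chi_k(y_{j_k}).$$
Here $j_1<\dots<j_k$, and the $\chi_r$ are nontrivial characters of $\mathbb Z_q$. The coefficient with $k=0$ vanishes.

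Fix $k$ and the characters. By Lemma 7, these numbers are the Taylor coefficients of $z_0\cdots z_k(S_{\mathbf x}-S_{\mathbf x'})(\chi;z)$ in the variables $w_r$. Different choices of $(m,j_1,\dots,j_k)$ correspond to different monomials. If $|w_r|=1$, then $1-|z_r|^2=(1-\rho)|1-z_r|^2$, so $z_r\in D_2$. The mean of $|z_r|^2$ over this circle is $\rho/(2-\rho)\le\rho$. Parseval's identity on the torus now gives
$$\sum_m\|\mu_m\|_1^2\le\sum_{k\ge1}q^k\rho^{k+1}\delta_k(\mathbf x,\mathbf x';D_2)^2.$$

Let $t_1=\lceil2(n+1)/\rho\rceil$. Lemma 4 gives $d_\rho\le\sum_{m=n}^{n+t_1}\|\mu_m\|_1$. The claim follows from the Cauchy–Schwarz inequality, since $(t_1+1)\rho\le5n$. ∎

**Remark 10.** The non-multiset model behaves very differently. If $t\ge2qn$, then by greedy matching and Chernoff's bound, the inserted symbols alone contain a given word of length $n$ as a subsequence with probability at least $1-e^{-t/(8q)}$. Hence $1-N_q^{nm}(n,t)/M_q(n,t)\le e^{-t/(8q)}$. The two models agree for $t=1$, but by Theorem 2(a) their gaps are exponentially far apart for fixed $q$ and large $t\ge2qn$.

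## III. An Upper Bound on $N_q^m(n,t)$

By Proposition 8, it suffices to separate any two words by a subsequence polynomial with small $k$. We start with $k=1$ and repeatedly triple $k$. Each step roughly squares the length of the common prefix that can be tolerated.

**Definition 11.** For a finitely supported $f:\mathbb Z\to\mathbb C$, let $\hat f(s)=\sum_if(i)e^{-si}$. A pair $(f,g)$ of such sequences is *matched* if $\|f\|_1,\|g\|_1\le1$ and $f(i)=g(i)$ for all $i<0$. Its *strength at scale $\xi$* is the maximum of $|\hat f-\hat g|$ on the box
$$\mathcal B(\xi)=\{s:\ \xi\le\operatorname{Re}s\le3\xi,\ |\operatorname{Im}s|\le\xi\}.$$
A *$(\xi,\sigma)$-product* of $(f,g)$ is a pair obtained as follows. Multiply $f(i)$ by one or two factors, each of the form
$$\sum_{j\le i}f(j)e^{b(i-j)}\qquad\text{or}\qquad\sum_{j<i}f(j)e^{b(i-j)},$$
and multiply $g(i)$ by the same factors formed from $g$. Each factor has its own parameter $b$, with $\operatorname{Re}b=-\sigma$ and $|\operatorname{Im}b|\le2\xi$.

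**Theorem 12.** *Let $0<\sigma\le\xi/100$ and $L\ge\log(\xi/\sigma)$. If a real-valued matched pair has strength at least $e^{-L}$ at scale $\xi$, then one of its $(\xi,\sigma)$-products has strength at least $e^{-C_0L}$ at scale $\sigma$.*

*Proof.* See the Appendix. ∎

Fix distinct $\mathbf x,\mathbf x'\in\mathbb Z_q^n$, and let $d$ be the first position where they differ. Put
$$\Omega_\alpha=\{s:\ \operatorname{Re}s\ge\alpha(\operatorname{Im}s)^2,\ \alpha|\operatorname{Im}s|\le1\}.$$
This set contains $0$, is closed under conjugation, and grows as $\alpha$ decreases. We need two further properties.

- A sum of three elements of $\Omega_\alpha$ lies in $\Omega_{\alpha/3}$, by the Cauchy–Schwarz inequality.
- If $s\in\Omega_1$, then $e^{-s}\in D_1$. Indeed, with $y=\operatorname{Im}s$ we have $\operatorname{Re}e^s\ge(1+y^2)(1-y^2/2)\ge1$.

A *$(k,\alpha)$-pair* consists of a sequence
$$f(i)=n^{-k}\sum_{\substack{1\le i_1<\dots<i_k\le n\\ i_k=d+i}}\ \prod_{r=1}^k\phi_r(x_{i_r})\prod_{r=1}^{k-1}e^{-s_r(i_{r+1}-i_r)},\tag{2}$$
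where $|\phi_r|\le1$ and $s_r\in\Omega_\alpha$, together with the sequence $g$ given by the same formula for $\mathbf x'$. Such a pair is matched, since for $i<0$ the sum involves only positions before $d$.

**Lemma 13.** *Let $n\ge3$, $\kappa\ge100$, and let $J\ge0$ be an integer with $\kappa^{2^J}\ge n$. Then, for some $k\le3^J$,*
$$\delta_k(\mathbf x,\mathbf x';D_1)\ge\exp(-C^{J+1}\kappa\log n).$$

*Proof.* For $0\le j\le J$, set
$$\alpha_j=3^{J+1-j},\qquad \xi_j=\frac{\kappa^{-2^j}}{4\alpha_0},\qquad L_j=(2C_0+7)^j\,\frac{\pi\log n}{\xi_0}.$$
Then $\xi_{j+1}=4\alpha_0\xi_j^2\le\xi_j/100$. Also $L_j\ge3^j$ and $L_j\ge2^j\log\kappa=\log(\xi_j/\xi_{j+1})$. We show by induction that some $(k,\alpha_j)$-pair with $k\le3^j$ has strength at least $e^{-L_j}$ at scale $\xi_j$.

*The case $j=0$.* Take $k=1$, and let $\phi_1$ be the indicator of the symbol $x_d$. Then $\hat f(s)-\hat g(s)=p(e^{-s})$, where $p$ is a polynomial with $p(0)=1/n$ and $|p|\le1$ on the unit disc. The mean of $\log|p|$ on the circle $|z|=e^{-\xi_0}$ is at least $-\log n$. The arc $|\arg z|\le\xi_0$ is a fraction $\xi_0/\pi$ of this circle, so it contains a point with $\log|p|\ge-L_0$.

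*The step from $j$ to $j+1$.* Either the real parts or the imaginary parts of $(f,g)$ form a matched pair of strength at least $e^{-2L_j}$. By Theorem 12, this pair has a $(\xi_j,\xi_{j+1})$-product of strength at least $e^{-2C_0L_j}$ at scale $\xi_{j+1}$. Its parameters satisfy $-b\in\Omega_{\alpha_0}$.

Express the real or imaginary part through $f$ and $\bar f$. The product becomes an average, with coefficients of modulus one, of products of $m\in\{2,3\}$ factors, each formed from $f$ or from $\bar f$. One of these has at least the same strength.

By (2), this product is a sum over $m$ tuples of positions whose union has last position $d+i$. List the union in increasing order, and label each position with the set of tuples containing it. There are at most $8^{3k}$ label sequences.

Fix one label sequence, of length $k'\le mk$. At a shared position the functions $\phi_r$ or $\bar\phi_r$ multiply. Consider the interval between two consecutive positions of the union. Each tuple contributes $e^{-s}$ raised to the length of this interval, where $s$ equals

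- $0$ before the first position of the tuple,
- one of the $s_r$ or $\bar s_r$ between its first and last positions,
- $-b$ after its last position.

The sum of these at most three values lies in $\Omega_{\alpha_{j+1}}$. Hence the terms with this label sequence form $n^{k'-mk}$ times a $(k',\alpha_{j+1})$-pair. As $n^{k'-mk}\le1$, one of these pairs has strength at least $8^{-3k}e^{-2C_0L_j}\ge e^{-L_{j+1}}$. This completes the induction.

For $j=J$ we obtain a $(k,3)$-pair and a point $s\in\mathcal B(\xi_J)\subseteq\Omega_3$ with $|\hat f(s)-\hat g(s)|\ge e^{-L_J}$. By (2),
$$\hat f(s)=n^{-k}e^{sd}\,z_0\cdots z_{k-1}\,S_{\mathbf x}(\phi;z),$$
where $z_0=e^{-s}$, $z_r=e^{-s-s_r}$ for $0<r<k$, and $z_k=1$. All these points lie in $D_1$. Since $\xi_J\le1/(12n)$, we have $|e^{sd}|\le e$. Thus $\delta_k(\mathbf x,\mathbf x';D_1)\ge e^{-L_J-1}$, which gives the claim. ∎

*Proof of Theorem 2(a).* Take $\kappa=100\sqrt{\log t}$, and choose $J$ with $2\lambda\le2^J<4\lambda$. Then $\kappa^{2^J}\ge(\log t)^\lambda\ge n$ and $3^J\le9\lambda^{\log_23}$. Lemma 13 and Proposition 8 give
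$$\log\frac1{\Delta_{\mathbf x,\mathbf x'}(t)}\le C\lambda^{\log_23}\log t+\lambda^{C}\sqrt{\log t}\,\log n.$$
The last term is at most $\log t+\lambda^{2C}\log^2n$. Since $\lambda\le2+\log n$ and $n\ge3$, the result follows after enlarging $C$. ∎

## IV. A Lower Bound on $N_q^m(n,t)$

We now construct short words for which $\delta_k$ is negligible for all $k$ below a given $K$. In this section $\delta_k$ always refers to the disc $D_2$. The first lemma is a standard pigeonhole argument (compare [12]).

**Lemma 14.** *Let $r\ge10$ be an integer and $m=30r^2$. There are $e_0,\dots,e_m\in\{-1,0,1\}$, not all zero, with the following property. For every integer $\ell\ge1$ and $h=10^5r^3\ell$, the polynomial*
$$\varphi(\zeta,\omega)=\sum_{p=0}^me_p\,\zeta^{h+p}\omega^{h+m-p}$$
*satisfies $|\varphi|\le e^{-r}$ on $D_{2\ell}\times D_{2\ell}$.*

*Proof.* Note that $m+2\le e^r$. Take a polynomial of degree at most $m$ with coefficients in $\{0,1\}$, and expand its value at $1+u/(30r)$ as $\sum_jc_ju^j$. Then $0\le c_j\le(m+1)r^j/j!$.

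Round $c_0,\dots,c_{5r-1}$ down to multiples of $e^{-2r}$. There are at most $e^{20r^2}<2^{m+1}$ outcomes, so two of the polynomials have the same outcome. Let $P(z)=\sum e_pz^p$ be their difference. For $|z-1|\le1/(30r)$,
$$|P(z)|\le5re^{-2r}+(m+1)\sum_{j\ge5r}\frac{r^j}{j!}\le5re^{-2r}+(m+1)e^{(e-5)r}\le e^{-r}.$$

If $\zeta$ and $\omega$ are both within $1/(100r)$ of $1$, then $|\varphi|\le|P(\zeta/\omega)|\le e^{-r}$. Otherwise, by the definition of $D_{2\ell}$, one of them has squared modulus at most $1-1/(2\cdot10^4r^2\ell)$. Its $h$th power has modulus at most $e^{-2r}$, and so $|\varphi|\le(m+1)e^{-2r}\le e^{-r}$. ∎

**Proposition 15.** *Let $r\ge10$ and $K\ge1$ be integers, and let $\eta\ge e^{-r}$. Suppose that $\mathbf a\ne\mathbf b$ have length $\ell$ and that $\delta_k(\mathbf a,\mathbf b)\le\eta$ for all $k<K$. Then there are distinct words $\mathbf a',\mathbf b'$ of a common length $\ell'$, where $\ell\le\ell'\le3\cdot10^5r^3\ell^2$, such that*
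$$\delta_k(\mathbf a',\mathbf b')\le(\ell')^{4K}\eta\qquad\text{for all }k<2K.$$

*Proof.* Take $m$, $h$ and $e_p$ from Lemma 14. Let $\mathbf v_+$ consist of $m+1$ blocks, numbered from $0$, where block $p$ is $\mathbf b$ if $e_p=1$ and $\mathbf a$ otherwise. Define $\mathbf v_-$ in the same way with $e_p=-1$. Put
$$\mathbf a'=\mathbf a^h\mathbf v_+\mathbf a^h,\qquad \mathbf b'=\mathbf a^h\mathbf v_-\mathbf a^h.$$
These words are distinct and have length $\ell'=(2h+m+1)\ell$.

Fix $1\le k<2K$, functions $|\phi_i|\le1$ and $z\in D_2^{k+1}$. For a word $\mathbf u$, let $\mathcal T(\mathbf u)$ be the upper triangular matrix with entries
$$\mathcal T(\mathbf u)_{ij}=S_{\mathbf u}(\phi_{i+1},\dots,\phi_j;z_i,\dots,z_j),\qquad 0\le i\le j\le k.$$
Splitting a tuple of positions at the boundary of two words shows that $\mathcal T(\mathbf u\mathbf v)=\mathcal T(\mathbf u)\mathcal T(\mathbf v)$. Also $|\mathcal T(\mathbf u)_{ij}|\le|\mathbf u|^{j-i}$.

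Write $A=\mathcal T(\mathbf a)$ and $X=\mathcal T(\mathbf b)-A$. The diagonal of $X$ is zero, $|X_{ij}|\le2\ell^{j-i}$, and $|X_{ij}|\le\eta$ if $j-i<K$. Replace each $\mathcal T(\mathbf b)$ by $A+X$, and group the terms according to the first two occurrences of $X$. This gives
$$\mathcal T(\mathbf a')-\mathcal T(\mathbf b')=\sum_{p=0}^me_pA^{h+p}XA^{h+m-p}+\sum\pm\,\mathcal T(\mathbf u)X\mathcal T(\mathbf v)X\mathcal T(\mathbf w).\tag{3}$$
The second sum has at most $(m+1)^2$ terms, and its words have length at most $\ell'$. We bound the $(0,k)$ entry of each sum.

In the second sum, the $(0,k)$ entry of a term consists of at most $(k+1)^4$ products. Since $k<2K$, each product contains an entry $X_{ij}$ with $j-i<K$. The total is at most
$$(m+1)^2(k+1)^4\cdot2(\ell')^k\eta\le\tfrac12(\ell')^{2k+2}\eta.$$

For the first sum, the diagonal entries $\zeta_i=z_i^\ell$ of $A$ lie in $D_{2\ell}$. Indeed, for $z\in D_2$,
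$$|1-z^\ell|^2\le|1-z|^2\,\ell\sum_{j<\ell}|z|^{2j}\le2\ell(1-|z|^{2\ell}).$$
Multiplying out a power of a triangular matrix gives
$$(A^p)_{ij}=\sum_{i=i_0<\dots<i_s=j}A_{i_0i_1}\cdots A_{i_{s-1}i_s}\sum_{p_0+\dots+p_s=p-s}\zeta_{i_0}^{p_0}\cdots\zeta_{i_s}^{p_s}.$$
The inner sum is the $s$-fold divided difference of $\zeta^p$ at $\zeta_{i_0},\dots,\zeta_{i_s}$.

Hence the $(0,k)$ entry of the first sum in (3) has at most $4^k$ terms, one for each chain from $0$ to $k$ with one step marked for $X$. Each term is a coefficient of modulus at most $2\ell^k$ times a divided difference of $\varphi$ of total order less than $k$. By Lemma 14 and Observation 6, the total is at most
$$4^k\cdot2\ell^k(2\ell')^ke^{-r}\le(\ell')^{2k}\eta.$$
Adding the two bounds gives $(\ell')^{2k+2}\eta\le(\ell')^{4K}\eta$ as an upper bound. ∎

Starting from the words $0$ and $1$, with $K=1$ and $\eta=e^{-r}$, and iterating, we obtain the following.

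**Corollary 16.** *Let $r\ge10$ be an integer and $K$ a power of two. There are distinct words $\mathbf a,\mathbf b$ of a common length $\ell\le(3\cdot10^5r^3)^{K-1}\le r^{9(K-1)}$ such that $\delta_k(\mathbf a,\mathbf b)\le\ell^{4K}e^{-r}$ for all $k<K$.*

*Proof of Theorem 2(b).* Let $\beta=\varepsilon/(1+\varepsilon)$, so that $n\le t^{1-\beta}$. Throughout, $t$ is large in terms of $q$ and $\varepsilon$. Put
$$\rho=\frac{2(n+1)}t,\qquad r=\lceil\log^2t\rceil,\qquad n_1=\min(n,t^{\beta/20}).$$
Then $q\rho\le t^{-\beta/2}\le1/2$. Let $K$ be the largest power of two not exceeding $1+\log n_1/(9\log r)$. Since $\log n_1\ge(\beta/20)\log n$, we have $c\beta\lambda\le K\le\log t$.

The words of Corollary 16 have length $\ell\le n_1$. For $k<K$ they satisfy
$$\delta_k\le t^{\beta K/5}\,t^{-K}\le t^{-K/2}.$$
For $k\ge K$, the trivial bound $\delta_k\le2\ell^k$ gives $(q\rho)^k\delta_k^2\le4t^{-2\beta k/5}$. By Proposition 9,
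$$d_\rho(\mathbf a,\mathbf b)^2\le5\ell\big(t^{-K}+8t^{-2\beta K/5}\big)\le45\,t^{-\beta K/3}.$$
Append $n-\ell$ zeros to both words. Lemma 4 yields
$$\Delta_q(n,t)\le2d_\rho(\mathbf a,\mathbf b)\le14\,t^{-\beta K/6}\le t^{-\beta K/7}.$$
Since $K\ge c\beta\lambda$, this proves the claim. ∎

## V. Analysis of $N_q^m(n,t)$ as $t\to\infty$

The three results of this section together prove Theorem 3.

### A. The Leading Term

For a pair $\mathbf x,\mathbf x'$ and a symbol $a$, define $\mathbf e^a\in\{-1,0,1\}^n$ by $e^a_i=1_{x_i=a}-1_{x_i'=a}$.

**Proposition 17.** *For fixed $\mathbf x,\mathbf x'\in\mathbb Z_q^n$,*
$$\lim_{t\to\infty}\sqrt t\,\Delta_{\mathbf x,\mathbf x'}(t)=\Big(\frac q{2\pi}\sum_{a\in\mathbb Z_q}\|\mathbf e^a\|^2\Big)^{1/2}.$$
*Consequently, $\sqrt t\,\Delta_q(n,t)\to\gamma_n\sqrt{q/\pi}$.*

*Proof.* Implied constants in this proof depend on $n$ and $q$. Let $m=n+t$, let $I_1<\dots<I_n$ be a uniformly random $n$-subset of $\{1,\dots,m\}$, and put $\chi_a(y)=q1_{y=a}-1$. The output distribution of $\mathbf x$ has density
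$$p_{\mathbf x}(\mathbf y)=\mathbb E_I\prod_{i=1}^n\big(1+\chi_{x_i}(y_{I_i})\big)$$
with respect to the uniform distribution on $\mathbb Z_q^m$. Thus $\Delta_{\mathbf x,\mathbf x'}(t)=\frac12\mathbb E|p_{\mathbf x}-p_{\mathbf x'}|$ for uniform $\mathbf y$.

Expand the product. The component belonging to a given set of $k$ coordinates of $\mathbf y$ is $O(m^{-k})$, and components belonging to different sets are orthogonal. Those with $k\ge2$ therefore have total $L^2$ norm $O(1/m)$. Furthermore,
$$\Pr[I_i=j]=\binom{j-1}{i-1}\binom{m-j}{n-i}\Big/\binom mn=\frac{B_i(j/m)}m+O(m^{-2}).$$
Up to an error $O(1/m)$ in $L^2$, it follows that
$$p_{\mathbf x}(\mathbf y)-p_{\mathbf x'}(\mathbf y)=\frac qm\sum_{j=1}^m\sum_{i=1}^ne_i^{y_j}B_i(j/m).$$

The inner sums are independent and bounded, and they have mean zero because $\sum_a\mathbf e^a=0$. By the central limit theorem, $\sqrt m(p_{\mathbf x}-p_{\mathbf x'})$ tends to a centered normal variable with variance $q\sum_a\|\mathbf e^a\|^2$. The second moments are bounded, so the first absolute moments converge. This proves the formula.

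For distinct words, at least two of the vectors $\mathbf e^a$ are nonzero. Conversely, every nonzero $\mathbf e\in\{-1,0,1\}^n$ occurs as $\mathbf e^1=-\mathbf e^0$ for a pair of words over $\{0,1\}$. So the minimum of $\sum_a\|\mathbf e^a\|^2$ over the finitely many pairs is $2\gamma_n^2$. ∎

For example, $\gamma_1^2=1$, $\gamma_2^2=4/3$ and $\gamma_3^2=6/5$. For $q=2$ and $n=3$ the limit is about $0.874$. The value $N_2^m(3,5)=1112$ computed in [4] already gives $\sqrt5\,\Delta_2(3,5)\approx0.849$.

**Proposition 18.** *We have $\gamma_n=\exp(-\Theta(n^{1/3}))$ as $n\to\infty$.*

*Proof.* For the upper bound, use Corollary 16 with $K=2$ and $r=\lfloor(n/(3\cdot10^5))^{1/3}\rfloor$. Pad the words to length $n$ and take $\rho=2(n+1)/t$. Lemma 4 and Proposition 9 give
$$\Delta_q(n,t)^2\le20n\big(q\rho\,n^8e^{-2r}+O_{n,q}(t^{-2})\big).$$
Letting $t\to\infty$ in Proposition 17, we get $\gamma_n\le Cn^5e^{-r}$.

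For the lower bound, use the beta integral
$$\int_0^1B_i(u)(1+su)^{-n-1}du=(1+s)^{-i}\qquad(\operatorname{Re}s\ge0).$$
Here $|1+su|\ge1$, and $1/(1+s)$ ranges over $D_1\setminus\{0\}$. Hence
$$\|\mathbf e\|\ge\max_{z\in D_1}\Big|\sum_{i=1}^ne_iz^i\Big|.\tag{4}$$
The right side is at least $\exp(-Cn^{1/3})$, as shown in [5], [6]. We include the short argument.

Write the polynomial as $\pm z^dp(z)$ with $p(0)=1$. Then $|p(1/3)|\ge1/2$ and $|p(z)|\le1/(1-|z|)$. The boundary of $D_1$ is $z=e^{\mathrm i\theta}\cos\theta$ with $|\theta|\le\pi/2$. On it, the positive part of $\log|p|$ has integral $O(1)$. By the Poisson inequality at $1/3$, so does the negative part. Therefore some $|\theta|\le n^{-1/3}$ has $|p(z)|\ge\exp(-Cn^{1/3})$. At this point $|z|^d\ge\cos^n\theta\ge\exp(-n^{1/3})$. ∎

### B. Extremal Word Pairs

**Corollary 19.** *If $t\ge t_0(n,q)$, then for every extremal pair exactly two of the vectors $\mathbf e^a$ are nonzero, and both have norm $\gamma_n$. If moreover $n$ is sufficiently large, then the two words differ in at least $cn^{1/3}/\log n$ positions.*

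*Proof.* There are finitely many pairs, so for large $t$ an extremal pair must minimize the limit in Proposition 17. This proves the first statement.

Let the words differ in $w$ positions, and let $\mathbf e$ be one of the two nonzero vectors. The polynomial $\sum e_iz^i$ has $w$ terms, so it vanishes at $1$ to order at most $w-1$ (see [13] for arguments of this kind). One of its derivatives of order at most $w-1$ is therefore a nonzero integer at $1$. Observation 6 and (4) give $\gamma_n\ge(2n)^{1-w}$. The claim now follows from Proposition 18. ∎

## VI. Conclusion

For fixed $q$ and large $t\ge n^{1+\varepsilon}$, the multiset model needs all but a fraction $t^{-E}$ of the insertion vectors, where $E$ is polynomially related to $\lambda=2+\log n/\log\log t$. For fixed $n$ and $t\to\infty$, we found the leading term of this fraction and showed that the extremal pairs minimize an explicit quadratic form.

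We have not determined the exact order of $E$. For $\log t\ge(\log n)^C$, the bounds (1) leave the range between $\lambda$ and $\lambda^{\log_23}$. The construction doubles $k$ each time the length is squared, whereas Theorem 12 triples it. The third factor cannot be dropped from Theorem 12, because products of two factors do not distinguish $f$ from $-f$. Whether it can be avoided for sequences that come from words is open.

It would also be interesting to remove the factor $e^{-(\log n)^C}$ from Theorem 2(a). For $t<n$, monotonicity extends part (a) to $\Delta_q(n,t)\ge\exp(-(\log n)^{O(1)})$, but part (b) says nothing about $t\le n^{1+o(1)}$.

## Appendix

We prove Theorem 12. Two classical facts about a bounded holomorphic function $\Psi$ are used; see [14].

- *The Poisson inequality.* On a half-plane, $\log|\Psi|$ is at most the Poisson integral of its boundary values.
- *The two-constants theorem.* If $|\Psi|\le M$ on a rectangle and $|\Psi|\le\mu$ on one side, then $|\Psi(w)|\le\mu^{c}M^{1-c}$ at an interior point $w$. Here $c>0$ is the harmonic measure of that side at $w$.

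*Proof of Theorem 12.* Suppose that every $(\xi,\sigma)$-product has strength at most $\mu=e^{-C_0L}$ at scale $\sigma$. We derive a contradiction when $C_0$ is large. No other constant below depends on $C_0$. Note that $L>1$.

**Step 1: Replacing the common prefix.** For $i\ge-1$, put
$$P(b)=\sum_{j<0}f(j)e^{-bj},\qquad F_i(b)=\sum_{0\le j\le i}f(j)e^{-bj},\qquad G_i(b)=\sum_{0\le j\le i}g(j)e^{-bj}.$$
The function $H=\hat f-\hat g=F_\infty-G_\infty$ satisfies $|H|\le2$ for $\operatorname{Re}s\ge0$. The function $P$ can be very large in that half-plane, so we construct a bounded substitute. Define
$$Q(b)=H(2\sigma-b),\qquad R(b)=-\sum_{i\ge0}e^{-(2\sigma-b)i}\big(f(i)F_i(b)-g(i)G_i(b)\big).$$
Both functions are entire and have modulus at most $2$ for $\operatorname{Re}b\le2\sigma$. For $R$, this holds because its exponentials are $e^{-(2\sigma-b)(i-j)-2\sigma j}$ with $0\le j\le i$.

Let $\Gamma=\{b:\operatorname{Re}b=-\sigma,\ |\operatorname{Im}b|\le2\xi\}$. For $b\in\Gamma$, consider the product with the single factor $\sum_{j\le i}f(j)e^{b(i-j)}$. The difference of its two transforms at $2\sigma\in\mathcal B(\sigma)$ is exactly $Q(b)P(b)-R(b)$. Hence
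$$|Q(b)P(b)-R(b)|\le\mu\qquad(b\in\Gamma).\tag{5}$$

Now put
$$U_i=R+QF_i,\qquad V_i=R+QG_i,$$
$$u(\theta)=U_\infty(\sigma+\mathrm i\theta),\qquad v(\theta)=V_\infty(\sigma+\mathrm i\theta).$$
We have $|u|,|v|\le4$. Since $f$ and $g$ are real,
$$u(-\theta)=\overline{u(\theta)},\qquad v(-\theta)=\overline{v(\theta)},\qquad u(\theta)-v(\theta)=|H(\sigma+\mathrm i\theta)|^2.\tag{6}$$

**Step 2: Products of $u$ and $v$ nearly agree.** Let $m\in\{2,3\}$, and let $\theta_1,\dots,\theta_m\in[-\xi,\xi]$ satisfy $|\theta_1+\dots+\theta_m|\le\sigma$. We claim that
$$\Big|\prod_{r=1}^mu(\theta_r)-\prod_{r=1}^mv(\theta_r)\Big|\le C\mu^{c}.\tag{7}$$

Put $b_r=\sigma+\mathrm i\theta_r$ and $s=\sum_rb_r\in\mathcal B(\sigma)$. We have $U_{-1}=V_{-1}$ and $U_i(b)-U_{i-1}(b)=Q(b)f(i)e^{-bi}$, and similarly for $V$. Telescope in $i$, changing one factor at a time. The difference in (7) becomes $\sum_rQ(b_r)\Psi_r(0)$, where
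$$\Psi_r(w)=\sum_{i\ge0}e^{-si}\Big(f(i)\prod_{l\ne r}e^{(b_l-w)i}U_{i(l)}(b_l-w)-g(i)\prod_{l\ne r}e^{(b_l-w)i}V_{i(l)}(b_l-w)\Big).$$
Here $i(l)=i-1$ for $l<r$ and $i(l)=i$ for $l>r$.

Consider the entire function $\Psi_r$ on the rectangle
$$-\sigma/2\le\operatorname{Re}w\le2\sigma,\qquad|\operatorname{Im}w|\le\sigma.$$
There, $b=b_l-w$ has real part at most $3\sigma/2$. Hence $|e^{bi}U_{i(l)}(b)|\le4e^{3\sigma i/2}$, and the same bound holds for $V$. Since $\operatorname{Re}s=m\sigma\ge(m-1)\cdot3\sigma/2$, we get $|\Psi_r|\le32$ on the rectangle.

On the side $\operatorname{Re}w=2\sigma$ we have $b\in\Gamma$. By (5), uniformly in $i\ge0$,
$$e^{bi}U_{i(l)}(b)=Q(b)\sum_{j\le i(l)}f(j)e^{b(i-j)}+O(\mu),$$
and similarly for $V$ and $g$. So on this side, up to an error $O(\mu)$, the value $\Psi_r(w)$ is $\prod_{l\ne r}Q(b_l-w)$ times the difference of the transforms of a $(\xi,\sigma)$-product at $s$. The terms with $i<0$ cancel in that difference because the pair is matched. Thus $\Psi_r=O(\mu)$ on this side.

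After rescaling by $\sigma$, the rectangle and the point $0$ are fixed. The two-constants theorem gives $|\Psi_r(0)|\le C\mu^c$, which proves (7).

**Step 3: The functions $u$ and $v$ differ at most points.** By assumption, $|H(s_0)|\ge e^{-L}$ for some $s_0\in\mathcal B(\xi)$. The Poisson kernel of the half-plane $\operatorname{Re}s>\sigma$ at $s_0$ is at least a constant times $1/\xi$ on $|\theta|\le\xi$. Applying the Poisson inequality to $H/2$, we obtain
$$\int_{-\xi}^{\xi}\log\frac2{|H(\sigma+\mathrm i\theta)|}\,d\theta\le C\xi L.$$

Call $\theta\in[-\xi,\xi]$ *good* if $|u(\theta)-v(\theta)|\ge\tau$, where $\tau=e^{-C_1L}$. By (6), the good set is symmetric about $0$. By (6) and Markov's inequality, we can fix $C_1$ so that the remaining points of $[-\xi,\xi]$ have measure at most $\xi/100$.

Apply (7) to $\theta$ and $-\theta$. This gives $\big||u(\theta)|^2-|v(\theta)|^2\big|\le C\mu^c$. At a good point, one of $|u|$ and $|v|$ is at least $\tau/2$, so both are at least $\tau/4$ when $C_0$ is large. On the good set, the ratio $\omega=v/u$ therefore satisfies
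$$\tau/16\le|\omega|\le16/\tau,\qquad|\omega-1|\ge\tau/4.\tag{8}$$

**Step 4: The contradiction.** Write $A\approx B$ if $|A-B|\le\mu^ce^{O(L)}$, with $c$ as in (7). Let $\theta,\theta',\theta''$ be good, with $|\theta+\theta'-\theta''|\le\sigma$. Apply (7) to $(\theta,\theta',-\theta'')$ and to $(\theta'',-\theta'')$, and divide by the values of $u$. Using (8), we get
$$\omega(\theta'')\approx\omega(\theta)\,\omega(\theta').\tag{9}$$

Choose a good $\eta\in[0,\xi/4]$. Put $M=\lceil\xi/\sigma\rceil$ and $\eta_j=j\eta/M$. Choose $\theta_0,\dots,\theta_M\in[0,\xi/2]$ successively so that $\theta_j$, $\theta_j+\eta_j$ and, for $j\ge1$, also $\theta_j-\theta_{j-1}$ are good. This is possible because each of the three conditions excludes a set of measure at most $\xi/100$.

Since $\eta_j-\eta_{j-1}\le\sigma$, relation (9) gives
$$\omega(\theta_j)\approx\omega(\theta_{j-1})\,\omega(\theta_j-\theta_{j-1}),$$
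$$\omega(\theta_j+\eta_j)\approx\omega(\theta_{j-1}+\eta_{j-1})\,\omega(\theta_j-\theta_{j-1}).$$
Let $r_j=\omega(\theta_j+\eta_j)/\omega(\theta_j)$. Dividing the two relations, which (8) permits, gives $r_j\approx r_{j-1}$ uniformly in $j$. Also $r_0=1$, and $r_M\approx\omega(\eta)$ by (9). Since $M\le2e^L$, adding the errors yields
$$|\omega(\eta)-1|\le\mu^ce^{O(L)}=e^{-(cC_0-O(1))L}.$$
For large $C_0$ this contradicts (8). ∎
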